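# Persistence of Importance as a Theorem: Online KV Cache Eviction That Competes with Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Scissorhands and its successors bound the KV cache by evicting tokens that earlier queries ignored. They rest on the hypothesis that importance persists. We prove a form of this hypothesis for arbitrary keys and turn it into an online policy with a hard budget of $B$ tokens. Suppose that $B$ history queries are exchangeable with a future query. Then, at every step, any $h$ tokens chosen in hindsight reduce that query's lost attention by an expected fraction of at most $h/(B+1)$. No online policy improves this bound by more than a constant factor. With one weight per token, the method also competes with every randomized selection of $h$ tokens made without reading the values, under any decoder. Using $O(h\eta^{-1}\log(1/\eta))$ tokens, its error is within a constant factor of the competitor's risk *on the same query*, with probability $1-\eta$. None of these bounds depends on the sequence length, the dimension or the size of the logits. A second policy learns from the decoding queries themselves and loses a logarithmic factor. Its unweighted guarantee holds even when the keys are generated from the compressed cache.

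## 1 Introduction

An attention head stores a key and a value for every token it has seen. Liu et al. [1] observed that the tokens receiving high attention late in a text had mostly received it earlier too. They called this the *persistence of importance*, and their system, Scissorhands, evicts by past attention. Several widely used methods share this design [2–4].

The error bound in [1, Theorem 4.1] assumes that the cache always contains the $B$ highest-scoring tokens for the current query. It also assumes power-law scores and a contractive model. The first assumption supplies what an eviction policy is meant to achieve, and it is hard to remove. Evictions cannot be undone. Scores are available only for surviving tokens. A later key can draw attention away from the tokens that were kept and change which others matter.

Some contexts cannot be compressed at all [8], so a guarantee for arbitrary keys has to be relative. We ask whether a policy guided by past queries can do as well as a cache built afterwards, with all the keys and the query distribution known.

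The answer is yes, after a change in the meaning of *pivotal*. Let each of $B$ history queries in turn pick one token that has not been picked, with probability proportional to its attention score.

**The Persistence of Importance Theorem (informal).** *A token that is passed over in one context is passed over in every larger context. On average over future queries, no set of $h$ tokens improves on the picked set by more than an $h/(B+1)$ fraction of the lost attention.*

Section 3 states this theorem. Section 4 derives two eviction policies from it and compares them with hindsight subsets, randomized selection schemes and arbitrary data structures. Section 5 shows that the dependence on $h/B$ is optimal. All proofs are in the appendix.

## 2 Problem Description and Related Work

We consider one attention head. Token $j$ has a key $k_j\in\mathbb R^d$ and a value $v_j$ in the unit ball of $\mathbb R^{d_v}$. We fix a step $t$ and omit it from the notation. The scores and the output for a query $q$ are
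$$\alpha_j(q)=\frac{e^{\langle q,k_j\rangle}}{\sum_{i\le t}e^{\langle q,k_i\rangle}},\qquad a(q)=\sum_{j\le t}\alpha_j(q)v_j .$$

A cache with budget $B$ gives the tokens weights $w_j\ge0$, of which at most $B$ are nonzero. A weight that becomes zero stays zero. The cache's output and error are
$$\hat a(q)=\frac{\sum_j w_j\alpha_j(q)v_j}{\sum_j w_j\alpha_j(q)},\qquad \mathrm{err}(q)=\|\hat a(q)-a(q)\|_2 .$$
This is ordinary attention over the stored tokens with $\ln w_j$ added to each logit. The cache is *plain* if every weight is 0 or 1.

### 2.1 Caches Built in Hindsight

For a set $O\subseteq[t]$, the *lost attention* is $D_O(q)=\sum_{j\notin O}\alpha_j(q)$. We write $D(q)$ when $O$ is the content of our own plain cache. This is the quantity that drives the analysis in [1], and $\mathrm{err}(q)\le 2D(q)$.

Lost attention is a poor benchmark for diffuse heads. Under uniform attention over $t\gg h$ tokens, every set of $h$ tokens loses almost everything, yet a random sample has expected error at most $h^{-1/2}$. We therefore also use a stronger benchmark.

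**Definition 2.1 (Selection scheme).** A selection scheme of size $h$ uses a random seed to draw $S\subseteq[t]$ with $\mathbb E|S|\le h$. The law of $S$ may depend on $t$, all $t$ keys and the query distribution, but not on the values or the realized query. An arbitrary decoder receives $q$, all $t$ keys, the seed and $(v_j)_{j\in S}$. The scheme's *risk at $q$* is
$$R(q)=\sup_{v_1,\dots,v_t}\ \mathbb E\,\|\text{decoder output}-a(q)\|_2 .$$

A scheme may select afresh at each step, and it keeps all keys for free. The class contains every eviction rule that uses only positions, keys and attention scores from an independent history, with any correction at decoding time.

### 2.2 Guarantees for Cache Compression

H2O [2] has a guarantee under a submodularity assumption. Attention coresets and streaming algorithms give nearly tight worst-case bounds [5–7], which grow exponentially with the range of the logits. Haverbeck et al. [9] determine minimax rates in terms of a spectral quantity, and give causal algorithms that benefit from information about the query distribution. Their optimality is over classes of instances. Ours holds for each key sequence, query by query.

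Randomized eviction is already in use. Geh et al. [10] correct for eviction by importance sampling, Duong et al. [11] evict by weighted reservoir sampling, and Xie and Alanwar [12] obtain error certificates. Ghosh et al. [13] show that online and hindsight selection coincide for scores that never change, without bounding the attention error. We know of no earlier irrevocable policy that is proved competitive with the best hindsight cache for arbitrary keys.

Our tools have classical sources:

- The picking rule is a serial dictatorship [16] with exponential clocks [14]. Its online form extends cascade sampling [15] by giving each slot its own weights.
- Charging picks to an optimal set is familiar from adaptive sampling [18]. The resulting guarantee is analogous to a stable lottery in committee selection [17].
- Phases and marks come from paging [19]. They were used for prefix caches, where misses can be recomputed, in [20].
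- Doubling the weight of a random survivor is Russian roulette, as used in quantile sketches [21].

## 3 The Persistence of Importance Theorem

### 3.1 Pivotal Tokens

**Observation.** In [1], a token is pivotal if its score exceeds a threshold. A threshold ignores what is already stored, so a thousand queries that favor the same token all vote for it. Once that token is safe, their remaining attention says what else to keep.

**Pivotal set.** Let $V$ be a finite set of *items*, where item $x$ has score $f_x(q)>0$ for query $q$. Write $f_W=\sum_{x\in W}f_x$. For the proofs we also allow a null query $\bot$, for which all scores are zero.

Take history queries $z_1,\dots,z_m$ and independent standard exponential *clocks* $\xi_{i,x}$, independent of the queries. Set $U_0(V)=V$. Query $z_i$ picks the item of $U_{i-1}(V)$ with the largest *priority* $f_x(z_i)/\xi_{i,x}$, and $U_i(V)$ is what remains. Nothing is picked if $z_i=\bot$ or no item remains. By the usual property of exponential clocks, each pick is proportional to the scores of the remaining items. The picked items are *pivotal*.

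For $H,U\subseteq V$, define
$$g_H(U,q)=\frac{f_{U\cap H}(q)}{f_{U\cap H}(q)+f_{V\setminus H}(q)},\qquad 0/0=0 .$$
Think of $U$ as the items we discard and $H$ as those a competitor keeps. Then $g_H$ compares what only we lose with what the competitor loses. It increases with $U$ and does not depend on the softmax normalizer.

### 3.2 Statement

**Theorem 3.1 (Persistence of importance).**

1. *If $V\subseteq V'$, then $U_m(V)\subseteq U_m(V')$ for the same history and clocks.*
2. *If $(z_1,\dots,z_m,q)$ is exchangeable, then for every $H\subseteq V$,*
$$\mathbb E\,g_H\big(U_m(V),q\big)\le\frac{|H|}{m+1}.$$

**Implication.** By part 1, a token that is pivotal now was pivotal at every step since it arrived. Evicting a non-pivotal token is therefore never regretted, whatever keys follow. Part 2 says that the pivotal tokens serve new queries well. Neither part assumes sparse attention or trained weights.

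## 4 Sequential Token Generation Under a Budget

### 4.1 Budget KV Cache for a Single Attention Head

**Approach.** Both policies protect pivotal items and *release* the rest. Each runs in one of two modes.

- In **plain mode**, the items are tokens and $f_j(q)=e^{\langle q,k_j\rangle}$. A released token is evicted.
- In **weighted mode**, item $(j,\ell)$ is token $j$ with weight $2^\ell$, and its score is $f_{(j,\ell)}(q)=\big(2^\ell e^{\langle q,k_j\rangle}\big)^2$. Tokens enter at level $\ell=0$. A released item is *flipped*: a fair coin either promotes it to $(j,\ell+1)$ or evicts it.

The squared score is proportional to the variance that a flip would add.

**Algorithm 1 (Cascade).** There are $B$ slots. Slot $i$ has a fixed history query $z_i$ and holds at most one item with its priority. At each step, let $x$ be the new token.

1. For $i=1,\dots,B$, draw $\xi_{i,x}$. If slot $i$ is empty, store $x$ there and end the step. Otherwise, if $f_x(z_i)/\xi_{i,x}$ exceeds the stored priority, exchange $x$ with the occupant.
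2. Release $x$. If it is promoted, return to line 1 with the promoted item.

**Algorithm 2 (Marking).** Let $B=4m$, and divide time into phases of $m$ steps. The items cached at the start of a phase are its *candidates*, and they begin unmarked.

1. At step $s$, append the new token. The current query $q_s$ marks one unmarked candidate, if any remains, with probability proportional to $f_x(q_s)$.
2. At the end of the phase, release the unmarked candidates. In weighted mode, pair them in order of position, keeping any leftover item unchanged. One fair coin per pair decides which item is promoted and which is evicted.

**Overhead.** Algorithm 1 stores $B$ history queries besides the cache. It takes $O(Bd)$ expected time per step, since the expected number of passes is at most two. Algorithm 2 stores no queries and reuses the scores that attention already computes. Neither policy reads the values or needs the query distribution.

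### 4.2 Theoretical Analysis

We take $(1-D_O/D)_+$ to be zero when $D=0$.

**Theorem 4.1.** *Fix any sequence of keys and values, and let $(z_1,\dots,z_B,q)$ be exchangeable. At every step $t$, Algorithm 1 satisfies the following.*

*(a) In plain mode, for every $O\subseteq[t]$ with $|O|\le h$,*
$$\mathbb E\Big(1-\frac{D_O(q)}{D(q)}\Big)_+\le\frac{h}{B+1}.$$

*(b) In weighted mode, for every selection scheme of size $h$ and every $u>0$,*
$$\Pr\big[\mathrm{err}(q)>u\,R(q)\big]\le\frac{288}{u}+\frac{8h}{B+1}.$$

Since $D\le1$, part (a) gives $\mathbb E D\le\mathbb E D_O+h/(B+1)$. By Markov's inequality, it also gives
$$\Pr\big[D(q)>(1+\gamma)D_O(q)\big]\le\Big(1+\frac1\gamma\Big)\frac h{B+1}\qquad(\gamma>0).$$
This comparison is multiplicative, so it remains informative when the hindsight cache loses very little.

Part (b) covers sparse heads, diffuse heads and their mixtures with one policy. The policy is not told $h$ or a target accuracy, and the same policy competes with every scheme at every step.

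Repetition removes the term $288/u$.

**Corollary 4.2.** *Let the history queries and $q$ be independent draws from a distribution $\mu$, and let $h\ge1$ and $\eta\in(0,1/2)$. Independent weighted cascades with $O(h\eta^{-1}\log(1/\eta))$ slots in total can be combined so that, at every step and for every selection scheme of size $h$,*
$$\Pr[\mathrm{err}(q)>C\,R(q)]\le\eta ,$$
*where $C$ is an absolute constant.*

The comparison extends to methods that read the values, including quantization and merging. An *$s$-bit compressor* sees the keys, the values and $\mu$, and writes $s$ bits. Its decoder receives these bits, the shared seed, all keys and $q$. Its risk $R(q)$ is defined as in Definition 2.1.

**Corollary 4.3.** *Let the history queries and $q$ be independent draws from $\mu$. Suppose that at step $t$ some $s$-bit compressor has $\int R\,d\mu\le\varepsilon\le1/2$. Then the weighted cascade with*
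$$B=O\big((1+s/d_v)\,\varepsilon^{-2}\log(1/\varepsilon)\big)$$
*has error $O(\varepsilon)$ with probability at least $0.9$.*

Here $s/d_v$ is the number of values that fit in $s$ bits at one bit per coordinate.

Theorem 4.1 fixes the keys before the queries are drawn. During generation, keys depend on earlier queries and on the cache itself. Algorithm 2 handles this dependence.

Let $\mathcal F_s$ contain everything up to the end of step $s$, including the policy's random choices. For $\kappa\ge1$ and an integer $\tau\ge1$, call the queries *$(\mu,\kappa,\tau)$-recurrent* if
$$\Pr[q_s\in E\mid\mathcal F_{s-\tau}]\ge\mu(E)/\kappa\quad\text{for all }s\ge\tau\text{ and all measurable }E. \tag{1}$$
This says that the queries described by $\mu$ keep a chance of returning. The key and value of step $s$ may depend arbitrarily on $q_s$ and $\mathcal F_{s-1}$.

**Theorem 4.4.** *Algorithm 2 never stores more than $B$ tokens. Assume (1), fix a horizon $T$ and $\delta\in(0,1)$, and set $\Lambda=8\kappa\tau\lceil\log_2(3T/\delta)\rceil$.*

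*(a) In plain mode, with probability at least $1-\delta$, simultaneously for all $t\le T$ and all $O\subseteq[t]$,*
$$\int\Big(1-\frac{D_O(q)}{D(q)}\Big)_+d\mu(q)\le\frac{\Lambda|O|}{B}.$$

*(b) In weighted mode, suppose also that the stream of queries, keys and values is independent of the policy's random choices. Let $q\sim\mu$ be a fresh query. For every $t\le T$, every $u>0$ and every selection scheme of size $h$ chosen from the realized keys,*
$$\Pr\big[\mathrm{err}(q)>u\,R(q)\big]\le\frac{288}{u}+2\delta+\frac{8\Lambda h}{B}.$$

Part (a) applies to free generation, with lost attention measured on the keys actually generated. The extra condition in (b) holds when the text is given, because a head's inputs then depend only on the text and on lower layers.

The test query need not have law exactly $\mu$. If its law is at most $\kappa'\mu$, the same proofs multiply the terms containing $h$ or $|O|$ by $\kappa'$. This applies to Theorem 4.4, and to Theorem 4.1 when the history and $q$ are independent and the history is i.i.d. from $\mu$.

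## 5 Optimality of the Budget

The term $h/B$ is unavoidable, even if the policy knows $\mu$ and the hindsight cache is nearly perfect on every query.

**Theorem 5.1.** *Let $2\le h\le B$ and $\delta\in(0,1/2)$. There are a query distribution $\mu$ on $\mathbb R^3$ and orthonormal values with the following property. For every online policy with budget $B$ whose output lies in the span of its stored values, there is a sequence of $2B+1$ keys in $\mathbb R^3$ such that, at the last step:*

- *some set $O$ of $h$ tokens has $D_O(q)\le\delta$ on the whole support of $\mu$;*
- *with probability at least $(h-1)/(4B)$, the policy has evicted a token with score at least $1-\delta$, and $\mathrm{err}(q)\ge1-\delta$.*

Letting $\delta\to0$, the best possible bound in Theorem 4.1(a) lies between $(h-1)/(4B)$ and $h/(B+1)$. Keeping $O$ is also a selection scheme with risk at most $2\delta$. Corollary 4.2 therefore needs $\Omega(h/\eta)$ slots for small $\eta$, and is optimal up to the factor $\log(1/\eta)$.

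## 6 Discussion, Limitations, and Future Work

Liu et al. [1] ask whether persistence comes from the architecture or from training. For our notion of pivotal tokens, it follows from the form of softmax and from the recurrence of queries. The weights affect how good the best small cache is and how strongly the queries recur. We make no claim about the thresholded statistic measured in [1].

Some assumption on the queries is necessary. Among the first $2B$ tokens in the proof of Theorem 5.1, one is evicted with probability at least $1/2$, and every later query could ask for that token. With rotary embeddings, our assumptions concern the rotated queries, and slow frequencies can make $\kappa$ or $\tau$ large.

The results bound the error of one head. They do not bound the drift of the generated text. The risk is a worst case over values, so a method that exploits benign values can do better on a particular input. We have not optimized the constants or run experiments. We do not know whether the logarithm in Theorem 4.4 is necessary, or whether part (b) holds in free generation.

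## 7 Conclusion

When queries recur, past attention is enough to decide what to evict, for arbitrary keys. Sampling one new pivotal token per history query gives a cache that can be maintained online and that competes with hindsight on almost every query. The expected loss relative to the best $h$ tokens is of order $h/B$, and no online policy achieves a smaller order.

## References

[1] Z. Liu, A. Desai, F. Liao, W. Wang, V. Xie, Z. Xu, A. Kyrillidis, A. Shrivastava. Scissorhands: Exploiting the persistence of importance hypothesis for LLM KV cache compression at test time. arXiv:2305.17118, 2023.

[2] Z. Zhang et al. H2O: Heavy-hitter oracle for efficient generative inference of large language models. NeurIPS, 2023.

[3] M. Oren et al. Transformers are multi-state RNNs. EMNLP, 2024.

[4] Y. Li et al. SnapKV: LLM knows what you are looking for before generation. NeurIPS, 2024.

[5] E. Kochetkova et al. Streaming attention approximation via discrepancy theory. NeurIPS, 2025.

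[6] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[7] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

[8] T. Haris, K. Onak. Compression barriers for autoregressive transformers. COLT, 2025.

[9] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.

[10] R. Geh, A. Chen, D. Israel, A. Grover, G. Van den Broeck. A probabilistic interpretation of KV cache eviction. arXiv:2608.28293, 2026.

[11] D. Duong, H. A. D. Le, J. Xie, A. Shrivastava, Z. Xu. Forget without compromise: Nexus sampling for streaming KV-cache eviction under fixed budgets. arXiv:2606.23961, 2026.

[12] P. Xie, A. Alanwar. Error certificates for KV-cache eviction via randomized design. arXiv:2607.21475, 2026.

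[13] S. Ghosh, P. Tyagi, S. Mittal. Knock! Knock! Nobody home: KV pages evicted for good, revealing only length. arXiv:2612.43371.

[14] P. Efraimidis, P. Spirakis. Weighted random sampling with a reservoir. Information Processing Letters, 2006.

[15] V. Braverman, R. Ostrovsky, G. Vorsanger. Weighted sampling without replacement from data streams. Information Processing Letters, 2015.

[16] A. Abdulkadiroğlu, T. Sönmez. Random serial dictatorship and the core from random endowments in house allocation problems. Econometrica, 1998.

[17] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. arXiv:1905.04438, 2019.

[18] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for k-means clustering. APPROX, 2009.

[19] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. Journal of Algorithms, 1991.

[20] F. Wu, S. Silwal, Q. Zhang. Randomization boosts KV caching, learning balances query load: A joint perspective. arXiv:2601.18999, 2026.

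[21] Z. Karnin, K. Lang, E. Liberty. Optimal quantile approximation in streams. FOCS, 2016.

[22] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

*Part 1.* Suppose $U_{i-1}(V)\subseteq U_{i-1}(V')$. If the item picked from the larger set belongs to the smaller set, it has the top priority there too and is removed from both. Hence $U_i(V)\subseteq U_i(V')$, and the claim follows by induction.

*Part 2.* Write $U_i=U_i(V)$, and let $z_{m+1}=q$ make one more pick with fresh clocks. Given the queries and the earlier clocks, pick $i$ lies in $H$ with probability
$$\frac{f_{U_{i-1}\cap H}(z_i)}{f_{U_{i-1}}(z_i)}\ge g_H(U_{i-1},z_i).$$
The set $U_{i-1}$ depends only on $z_1,\dots,z_{i-1}$ and their clocks. Exchangeability and $U_m\subseteq U_{i-1}$ give
$$\mathbb E\,g_H(U_{i-1},z_i)=\mathbb E\,g_H(U_{i-1},q)\ge\mathbb E\,g_H(U_m,q).$$
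The picks are distinct, so at most $|H|$ of them lie in $H$. Summing over $i=1,\dots,m+1$ proves the bound. ∎

### A.2 Proof of Theorem 4.1

We use three lemmas. The first identifies the content of the cascade.

**Lemma A.1.** *Suppose the items of $V$ have been inserted into Algorithm 1, in any order. Then the items that have left slot $B$ are exactly $U_B(V)$.*

*Proof.* Slot 1 is offered all of $U_0(V)=V$. A slot holds the highest-priority item it has been offered and passes on each other item once. By induction, slot $i$ is offered $U_{i-1}(V)$ and passes on $U_i(V)$. ∎

For the next two lemmas, fix the keys, $t$, $q$ and a selection scheme. Write $\alpha_j=\alpha_j(q)$, $R=R(q)$, $p_j=\Pr[j\in S]$ and $J=\{j:p_j\le1/2\}$. Define
$$\Phi(y)=\sum_{j\in J}\min\Big(\frac{\alpha_j}{y},\ \frac{\alpha_j^2}{p_jy^2}\Big),$$
where division by $p_j=0$ gives $+\infty$. The second lemma bounds the risk of any decoder from below.

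**Lemma A.2.** *If $y>0$ and $y\ge16R$, then $\Phi(y)\le16R/y$.*

*Proof.* We first show that every $b\in[0,1]^t$ supported on $J$ with $\sum_jp_jb_j^2\le1$ satisfies
$$W_0:=\sum_j\alpha_jb_j\le16R. \tag{2}$$

We use Le Cam's two-point method. Restrict the values to $\pm$ a fixed unit vector and project the output onto that vector, so that all quantities are scalars. Draw a uniform sign $\zeta$. Given $\zeta$, draw independent values $v_j\in\{\pm1\}$ with means $\zeta b_j/4$.

Fix the seed, and hence $S$. Put $W=\sum_{j\notin S}\alpha_jb_j$, and let $P_\pm$ be the laws of $v_S=(v_j)_{j\in S}$ given $\zeta=\pm1$. Then
$$\mathbb E[a(q)\mid\zeta,v_S]=\sum_{j\in S}\alpha_jv_j+\zeta W/4 .$$
Let $Y$ be the decoder's output minus $\sum_{j\in S}\alpha_jv_j$, which is a function of $v_S$. By Jensen's inequality, the expected error is at least
$$\mathbb E|Y-\zeta W/4|\ge\frac W4\sum_{v_S}\min\big(P_+(v_S),P_-(v_S)\big)=\frac W4\big(1-\mathrm{TV}(P_+,P_-)\big).$$
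The squared Hellinger affinity of $P_+$ and $P_-$ is $\prod_{j\in S}(1-b_j^2/16)$. Therefore
$$\mathrm{TV}(P_+,P_-)\le\Big(1-\prod_{j\in S}(1-b_j^2/16)\Big)^{1/2}\le\frac14\Big(\sum_{j\in S}b_j^2\Big)^{1/2}.$$
Averaged over the seed, this is at most $1/4$. Also $W\le W_0$ and $\mathbb EW\ge W_0/2$. Thus $R\ge\frac14(W_0/2-W_0/4)$, which is (2).

Now take $b_j=\min(1,\alpha_j/(p_jy))$ on $J$. Then $\sum_j\alpha_jb_j=y\Phi(y)$ and $\sum_jp_jb_j^2\le\Phi(y)$. If $\Phi(y)>1$, applying (2) to $b/\sqrt{\Phi(y)}$ gives $y\sqrt{\Phi(y)}\le16R\le y$, a contradiction. So $\Phi(y)\le1$, and (2) applied to $b$ proves the lemma. ∎

The third lemma compares flips with the selection scheme. Call an item $(j,\ell)$ *costly* if $2^{\ell+1}p_j>1$. Flipping such an item thins its token more than the competitor does, up to a factor of two.

**Lemma A.3.** *Fix the values. Suppose weights start at 1 and change only by flips of single items or pairs. Each flip uses a fresh fair coin, and its items are chosen from earlier coins and from randomness independent of all coins. Let $F$ be the set of items flipped by the end of step $t$. Let $V\supseteq F$ be a random finite set of items of tokens in $[t]$ with $\Pr[(j,\ell)\in V]\le2^{-\ell}$, and let $H$ be its costly items. Then $\mathbb E|H|\le4h$, and for every $u>0$,*
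$$\Pr[\mathrm{err}(q)>uR]\le\frac{288}u+2\,\mathbb E\,g_H(F,q).$$

*Proof.* Token $j$ contributes at most $\sum_{\ell:\,2^{-\ell}<2p_j}2^{-\ell}\le4p_j$ to $\mathbb E|H|$. This proves the first claim.

Put $c_{(j,\ell)}=2^\ell\alpha_j$ and $Q=\sum_{x\in F}c_x^2$, and define
$$M=(M',M'')=\sum_j(w_j-1)\alpha_j\,(v_j,1)\in\mathbb R^{d_v}\times\mathbb R .$$
Since $\hat a-a=M'-M''\hat a$ and $\|\hat a\|\le1$, we have $\mathrm{err}(q)\le\sqrt2\|M\|$.

Along the sequence of flips, $M$ is a martingale. A flip adds a random sign times a predictable vector, whose squared norm is at most four times the sum of $c_x^2$ over the items flipped. Fix $y>0$, and stop just before the running sum of $c_x^2$ would exceed $y^2$. The stopped martingale has second moment at most $4\,\mathbb E\min(Q,y^2)$, and it equals $M$ when $Q\le y^2$. Chebyshev's inequality gives
$$\Pr[\mathrm{err}(q)>3y]\le\Pr[Q>y^2]+\mathbb E\min(1,Q/y^2)\le2\,\mathbb E\min(1,Q/y^2). \tag{3}$$

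Let $A=\sum_{x\in V\setminus H}c_x^2$ and $X=\sum_{x\in F\cap H}c_x^2$. Then $Q\le A+X$ and $g_H(F,q)=X/(A+X)$. Splitting $\min(1,(A+X)/y^2)$ in the proportions $A:X$ yields
$$\min(1,Q/y^2)\le\min(1,A/y^2)+g_H(F,q). \tag{4}$$

With $\rho_j=\alpha_j/y$, subadditivity gives
$$\mathbb E\min(1,A/y^2)\le\sum_{j\in J}\ \sum_{\ell\ge0:\,2^{\ell+1}p_j\le1}\min\big(2^{-\ell},\,2^\ell\rho_j^2\big).$$
Using only the second argument of the minimum, the inner sum is at most $\rho_j^2/p_j$.

The inner sum is also at most $3\rho_j$. To see this, extend it over $\ell\in\mathbb Z$, and let $\theta\in(1/2,1]$ be the largest number $2^\ell\rho_j$ not exceeding 1. The two resulting geometric series total $\rho_j(2\theta+1/\theta)\le3\rho_j$.

Lemma A.2 now gives $\mathbb E\min(1,A/y^2)\le3\Phi(y)\le48R/y$ for $y\ge16R$. For smaller $y$ the bound $48R/y$ is trivial. Combining this with (3) and (4),
$$\Pr[\mathrm{err}(q)>3y]\le96R/y+2\,\mathbb E\,g_H(F,q).$$
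Take $y=uR/3$ if $R>0$, and let $y\downarrow0$ otherwise. ∎

*Proof of Theorem 4.1(a).* Take $V=[t]$. By Lemma A.1, the evicted set is $U=U_B(V)$. Since $D(q)\le\sum_{j\in U\cap O}\alpha_j(q)+D_O(q)$,
$$\big(1-D_O(q)/D(q)\big)_+\le g_O(U,q). \tag{5}$$
Apply Theorem 3.1(2).

*Proof of Theorem 4.1(b).* Draw in advance a coin and $B$ clocks for every possible item. Let $V$ consist of all $(j,\ell)$ with $j\le t$ such that the coins of $(j,0),\dots,(j,\ell-1)$ all say "promote". Then $V$ is almost surely finite and $\Pr[(j,\ell)\in V]=2^{-\ell}$. Both $V$ and its costly subset $H$ are independent of the queries and clocks.

The set $V'$ of items actually inserted is contained in $V$. Lemma A.1 and Theorem 3.1(1) give $F=U_B(V')\subseteq U_B(V)$. Applying Theorem 3.1(2) conditionally on the coins,
$$\mathbb E\,g_H(F,q)\le\frac{\mathbb E|H|}{B+1}\le\frac{4h}{B+1}. \tag{6}$$
Apply Lemma A.3 conditionally on $q$, and average over $q$. ∎

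### A.3 Proof of Corollary 4.2

We use a standard median argument [22]. Run $r=\lceil8\ln(2/\eta)\rceil$ independent cascades, each with $\lceil128h/\eta\rceil$ slots and its own history. Return the output around which the smallest ball contains more than half of the outputs.

Let $\beta(q)=\mathbb E[g_H(F,q)\mid q]$ for one cascade. By (6) and Markov's inequality, $\beta(q)\le1/16$ except with probability $\eta/2$. For such $q$, Lemma A.3 shows that each output is within $y=2304R(q)$ of $a(q)$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of the outputs are this close, except with probability $e^{-r/8}\le\eta/2$. The chosen ball then has radius at most $2y$ and contains one of them. The error is at most $3y$. ∎

### A.4 Proof of Corollary 4.3

We convert the compressor into a selection scheme. Define
$$\bar\alpha_j=\int\alpha_j\,d\mu,\qquad r_j(q)=\frac{\alpha_j(q)}{\bar\alpha_j},\qquad\Psi(y)=\int\sum_j\alpha_j(q)\mathbf 1[r_j(q)>y]\,d\mu(q).$$

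**Lemma A.4.** *With $K=32(1+s/d_v)$, we have $\Psi(y)\le K/y+16\varepsilon$ for all $y>0$.*

*Proof.* Draw $q_1,\dots,q_n$ independently from $\mu$. Say that $i$ *owns* token $j$ if $\alpha_j(q_i)>2\sum_{i'\ne i}\alpha_j(q_{i'})$. Each token has at most one owner. Let $G_{ii'}$ be the attention that $q_i$ gives to the tokens owned by $i'$, and put $o_i=G_{ii}\le1$.

By Markov's inequality, $\sum_{i'\ne i}\alpha_j(q_{i'})<2n\bar\alpha_j$ with probability at least $1/2$, independently of $q_i$. Hence $\mathbb Eo_i\ge\Psi(4n)/2$. By ownership, the off-diagonal entries in column $i$ of $G$ sum to at most $o_i/2$, so
$$\|Gx\|_1\ge\tfrac12\sum_io_i|x_i|\qquad(x\in\mathbb R^n). \tag{7}$$

Fix the queries, and draw a uniform sign matrix $\sigma\in\{\pm1\}^{n\times d_v}$. Give each token owned by $i$ the value $\sigma_i/\sqrt{d_v}$, where $\sigma_i$ is row $i$. Give all other tokens the value zero. Row $i$ of $G\sigma$ is then $\sqrt{d_v}\,a(q_i)$.

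Let $Y$ have as its rows the compressor's $n$ answers, multiplied by $\sqrt{d_v}$. In the entrywise norm, $\mathbb E\|Y-G\sigma\|_1\le d_v\sum_iR(q_i)$. Let $\hat\sigma$ be a sign matrix minimizing $\|Y-G\hat\sigma\|_1$, and put $e_{ic}=\Pr[\hat\sigma_{ic}\ne\sigma_{ic}]$. The triangle inequality and (7) give
$$\sum_{i,c}o_ie_{ic}\le2d_v\sum_iR(q_i).$$
The binary entropy satisfies $H_2(e)\le\frac12+2e$. By Fano's inequality and $o_i\le1$,
$$s\ge\sum_{i,c}\big(1-H_2(e_{ic})\big)\ge\sum_{i,c}o_i\big(\tfrac12-2e_{ic}\big)\ge\frac{d_v}2\sum_io_i-4d_v\sum_iR(q_i).$$
Averaging over the queries gives $\Psi(4n)\le4s/(nd_v)+16\varepsilon$. For $y\ge4$, take $n=\lfloor y/4\rfloor\ge y/8$. For $y<4$ the lemma is trivial. ∎

Set $y_0=K/\varepsilon$ and $h=\lceil K(17+\ln(1/\varepsilon))/\varepsilon^2\rceil$. Consider the scheme that draws $h$ indices independently from $\bar\alpha$ and returns the average of $r_j(q)\mathbf 1[r_j(q)\le y_0]\,v_j$ over the draws.

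For all values, its bias has norm at most $\sum_j\alpha_j\mathbf 1[r_j>y_0]$, and its variance is at most $h^{-1}\sum_j\alpha_jr_j\mathbf 1[r_j\le y_0]$. The $\mu$-average of the first bound is $\Psi(y_0)\le17\varepsilon$. That of the second is at most
$$\frac1h\int_0^{y_0}\Psi(y)\,dy\le\frac{K(17+\ln(1/\varepsilon))}h\le\varepsilon^2,$$
where we used $\Psi\le1$ on $[0,K]$.

The scheme's average risk is therefore at most $18\varepsilon$, and its risk exceeds $600\varepsilon$ with probability at most $0.03$. Theorem 4.1(b) with $u=10^4$ and $B\ge200h$ completes the proof. ∎

### A.5 Proof of Theorem 4.4

Suppose a phase starts with at most $3m$ items. It then holds at most $4m=B$. At its end, at most $m$ candidates are marked and at most $2m$ are unmarked. At most $m$ of the unmarked ones remain, and there are $m$ new tokens. So the next phase also starts with at most $3m$ items, which proves the budget claim.

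Put $r=\lceil\log_2(3T/\delta)\rceil$ and $n=\lfloor m/(\tau r)\rfloor$. Let $\mu'$ be the mixture of $\mu$, with weight $1/\kappa$, and the null query. For a finite set of items $V$, define
$$N(V)=\{x\in V:\Pr[x\in U_n(V)]\ge1/2\},$$
where the history consists of $n$ independent draws from $\mu'$. The set $N(V)$ is a deterministic function of $V$. The next lemma can therefore be applied to sets that depend arbitrarily on the run.

**Lemma A.5.** *If $V\subseteq V'$, then $N(V)\subseteq N(V')$. For every $H\subseteq V$,*
$$\int g_H(N(V),q)\,d\mu(q)\le\Lambda|H|/B .$$

*Proof.* The inclusion follows from Theorem 3.1(1). Write $N=N(V)$ and $U=U_n(V)$. For fixed $q$,
$$g_H(U,q)\ge g_H(U\cap N,q)\ge\frac{f_{U\cap N\cap H}(q)}{f_{N\cap H}(q)+f_{V\setminus H}(q)}.$$
Each item of $N$ lies in $U$ with probability at least $1/2$, so $\mathbb E\,g_H(U,q)\ge g_H(N,q)/2$. Theorem 3.1(2), with all queries drawn from $\mu'$, gives
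$$\frac1{2\kappa}\int g_H(N,q)\,d\mu(q)\le\frac{|H|}{n+1}.$$
Finally, $n+1>B/(4\tau r)$. ∎

**Lemma A.6.** *With probability at least $1-\delta$, every item released by step $T$ belongs to $N(V_0)$, where $V_0$ is the candidate set of the phase in which it is released.*

*Proof.* Implement the mark at step $s$ by drawing fresh clocks for all candidates and marking the unmarked one of highest priority.

Fix a phase that starts after step $s_0$, and consider the steps $s=s_0+\tau,s_0+2\tau,\dots,s_0+rn\tau$. By (1), the measure $\mu/\kappa$ has a density $\rho_s\le1$ with respect to the law of $q_s$ given $\mathcal F_{s-\tau}$. Using auxiliary independent randomness, set $z_s=q_s$ with probability $\rho_s(q_s)$, and set $z_s=\bot$ otherwise.

Given $\mathcal F_{s-\tau}$ and the earlier auxiliary randomness, $z_s$ has law $\mu'$, and the clocks of step $s$ are independent of it. Conditionally on $\mathcal F_{s_0}$, these $rn$ pairs of queries and clocks are therefore i.i.d. Splitting them into $r$ consecutive groups defines $r$ independent copies of $U_n(V_0)$.

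The candidates that the algorithm leaves unmarked lie in every copy. Indeed, the algorithm's unmarked set is contained in $V_0$ when a group begins. Suppose it is contained in the copy's remaining set, and the copy removes $x$ at step $s$. Then $z_s=q_s$. If $x$ is still unmarked, it also has the highest priority among the unmarked candidates, so the algorithm marks it. All other steps only shrink the algorithm's unmarked set.

A candidate outside $N(V_0)$ is thus released with conditional probability at most $2^{-r}$. At most $T/m$ phases end by step $T$, and each has at most $3m$ candidates. A union bound gives failure probability at most $3T2^{-r}\le\delta$. ∎

*Part (a).* On the event of Lemma A.6, the inclusion in Lemma A.5 shows that all tokens evicted by step $t$ lie in $N([t])$. Apply (5), and then Lemma A.5 with $V=[t]$ and $H=O$. The event does not depend on $t$ or $O$.

*Part (b).* Let $V$ be the set of all items created by the end of step $t$, and let $H$ be its costly subset. Condition on the stream and on $q$. The coins remain fresh and fair, and reaching level $\ell$ requires winning $\ell$ flips. Hence Lemma A.3 applies.

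On the event of Lemma A.6, we have $F\subseteq N(V)$. Since $q$ is independent of the run, Lemma A.5 gives
$$\mathbb E\,g_H(F,q)\le\delta+\frac{\Lambda\,\mathbb E|H|}B\le\delta+\frac{4\Lambda h}B .$$
Substitute this into the average of the bound in Lemma A.3. ∎

### A.6 Proof of Theorem 5.1

Let $n=2B$ and $\varphi_i=2\pi i/n$. For $i\in[n]$ and a large constant $\lambda$, set
$$q_i=(\cos\varphi_i,\ \sin\varphi_i,\ 1),\qquad k_i=\lambda(\cos\varphi_i,\ \sin\varphi_i,\ 0).$$
Let $\mu$ be uniform on the $q_i$, and let $v_1,\dots,v_{n+1}$ be orthonormal.

Choose a uniformly random cyclic interval $I$ of $h-1$ indices, with central angle $\varphi$. Put $c=\cos(\pi(h-1)/n)$, and let the last key be
$$k_{n+1}=\lambda(-\cos\varphi,\ -\sin\varphi,\ 1+c).$$

Among the first $n$ keys, $q_i$ gives its unique largest logit, $\lambda$, to $k_i$. Its logit for the last key is $\lambda(1+c-\cos(\varphi_i-\varphi))$. This is strictly below $\lambda$ for $i\in I$ and strictly above $\lambda$ otherwise. For $\lambda$ large enough, $q_i$ therefore gives score at least $1-\delta$ to token $i$ when $i\in I$, and to token $n+1$ otherwise. The set $O=I\cup\{n+1\}$ has $h$ elements and satisfies $D_O\le\delta$ on the support of $\mu$.

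After step $n$, the policy has evicted at least half of the first $n$ tokens, and its choice is independent of $I$. For a uniform index $i$, the probability that token $i$ has been evicted and $i\in I$ is at least
$$\frac12\cdot\frac{h-1}{n}=\frac{h-1}{4B}.$$
On this event the policy's output is orthogonal to $v_i$, while $\langle a(q_i),v_i\rangle\ge1-\delta$. By averaging, some fixed $I$ gives at least the same probability. ∎
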